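# Penalty schemes with nearly parametric rates for tame monotone inclusion problems with noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inclusion $0\in Ax+Dx+N_M(x)$, where $A$ is maximally monotone and $M$ is the solution set of a lower-level problem governed by an operator $B$. The operators $B$ and $D$ are monotone and Lipschitz continuous, and they can be evaluated only up to noise of finite variance. Suppose that the space is finite-dimensional, that $A+N_M$ is maximally monotone and that a solution exists. For globally subanalytic data, a parameter-free penalty scheme in which an alternating sum replaces the ergodic average finds the solution of minimal norm with error $O(n^{-1/2}\log^C n)$ from $n$ evaluations, with probability tending to one. For semialgebraic data a second method, for which we count only evaluations, has error $O(n^{-1/2})$ in probability. No Fitzpatrick-type condition, error bound or strong monotonicity is assumed. The constants, including $C$, depend on the problem, and we prove that no method admits a single exponent $C$ for all globally subanalytic problems, even on the real line. For Hilbert space problems with a bounded holomorphic penalty path we determine the exact minimax power of the logarithm. The upper bounds extend to inclusions with parallel sums and to convex bilevel minimization without a qualification condition.

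## 1 Introduction and preliminaries

The work of Attouch and Czarnecki [1] initiated the study of penalty methods for inclusions of the form
$$0\in Ax+Dx+N_M(x),\tag{1}$$
where the constraint set $M$ is known only as the solution set of another monotone problem, governed by an operator $B$. Such methods replace $N_M$ by $\beta B$ and let $\beta$ grow. Boţ and Csetnek [4] treated monotone and Lipschitz continuous $B$ and $D$, with $M=\operatorname{zer}B$, by an inertial forward-backward-forward scheme. They proved weak convergence of weighted averages of the iterates under a summability condition on the Fitzpatrick function of $B$.

Later work has asked for rates. With exact evaluations, a condition of the same type and boundedness assumptions, [5] obtains the order $n^{-\delta}$ for the lower-level residual and $n^{-(1-\delta)}$ for the upper-level gap. Distance estimates are derived in [21] from weak sharpness, with exponents that decrease with its order. For random evaluations, gap estimates are available in [10, 12], and [18] proposes stochastic versions of inertial penalty schemes as a research direction.

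Noise is a serious obstacle, because (1) is ill-posed: replacing $B$ by $B+\tau\operatorname{Id}$ collapses $M$ to a point for every $\tau>0$. Degeneracy is costly even without a hierarchy. For a convex function with growth of order $p\ge2$, the minimax distance to the minimizer after $n$ noisy gradients has order $n^{-1/(2p-2)}$ [13, 19], and there is a corresponding local minimax bound [6].

We show that on each fixed tame problem, degeneracy and hierarchy together cost at most a power of a logarithm. In (a)–(c), the space is finite-dimensional, a solution exists, and either $A+N_M$ is maximally monotone or $A$ is a subdifferential, as specified in hypothesis $(H)$ below.

**(a)** For globally subanalytic data, one explicit scheme has error $O(n^{-1/2}\log^Cn)$ with probability tending to one (Theorem 11). The operators $B$ and $D$ may also be real analytic.

**(b)** For semialgebraic data, one method has error $O(n^{-1/2})$ in probability, the rate of a sample mean (Theorem 13). We do not bound its arithmetic cost.

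**(c)** No method achieves (a) with an exponent $C$ independent of the problem (Theorem 16). Thus (b) fails for subanalytic data.

**(d)** In Hilbert spaces, consider problems whose path, with penalty parameter $t^{-b}$ and Tikhonov parameter $t^d$, extends to a bounded holomorphic map on $|t|<1/2$ with a solution as its value at $0$. Their minimax error has the exact order $n^{-1/2}(\log n)^{2(b+d)}$ (Theorems 7 and 15).

The constants in (a) and (b) depend on the problem and can be very large. This is why the results are compatible with [6, 13, 19], whose hard instances change with $n$. The phenomenon is related to Hodges' superefficiency, but here it holds for all tame problems at once.

As in [4], the output combines past iterates, but our weights alternate in sign. Extrapolation along a penalty path goes back to Fiacco and McCormick [11]. Bach [2] analyzed it for smoothing and ridge regression, and Morgan, Sommese and Wampler [17] used Puiseux series to compute singular zeros. Nodes of Chebyshev type are used to control the variance of extrapolation in [14]. The closest statistical results we know concern debiased penalty estimators for linear programs with estimated data [16, 23]. We also use Lepski's selection rule [15] and Le Cam's two-point method [22]. To our knowledge, (a)–(d) are new, and (a) and (b) are new already for the minimization of one smooth convex function.

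We follow the notation of [3]. In particular, $J_A=(\operatorname{Id}+A)^{-1}$, $\iota_M$ is the indicator function of $M$, and $\Box$ denotes both the parallel sum and the infimal convolution. We write $\mathbb D=\{t\in\mathbb C:|t|<1/2\}$ and $\mathcal H_{\mathbb C}$ for the complexification of a real Hilbert space $\mathcal H$.

A set or map is *globally subanalytic* if it is definable in the real field with restricted analytic functions. These are the functions that are analytic near a cube $[-1,1]^l$, redefined to be zero outside it. Semialgebraic sets are globally subanalytic. A *term* is built from coordinates and real constants by sums, products, reciprocals, roots and restricted analytic functions, with undefined values set to zero. We use the following result of [8] and [9, Section 2].

> Every globally subanalytic set is a finite Boolean combination of sets on which a term is positive. For every globally subanalytic function there are finitely many terms such that, at each point of its domain, the function agrees with one of them.

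We end this section with three auxiliary results. For $k\ge1$ put
$$t_j=\frac16\sin^2\frac{j\pi}{2k}\ \ (1\le j\le k),\qquad w_j=2(-1)^{j-1}\ \ (j<k),\qquad w_k=(-1)^{k-1}.\tag{2}$$
Note that $j^2/(6k^2)\le t_j\le1/6$.

**Lemma 1.** *If $\gamma:\mathbb D\to\mathcal H_{\mathbb C}$ is holomorphic and $\|\gamma\|\le R$, then $\|\gamma(0)-\sum_jw_j\gamma(t_j)\|\le2^{-k}R$.*

*Proof.* Let $P$ be a polynomial of degree less than $k$. Then $P(\frac16\sin^2\frac\theta2)$ is a cosine polynomial of degree less than $k$, so its alternating sum over $\theta=j\pi/k$, $0\le j<2k$, vanishes. By symmetry this means $P(0)=\sum_jw_jP(t_j)$. Take for $P$ the interpolant of $\gamma$ at $t_1,\dots,t_k$. For $1/6<r<1/2$, Hermite's formula gives
$$\gamma(0)-P(0)=\frac1{2\pi i}\oint_{|\zeta|=r}\prod_{j=1}^k\frac{t_j}{t_j-\zeta}\,\gamma(\zeta)\,\frac{d\zeta}{\zeta}.$$
Let $r\uparrow1/2$ and use $t_j/(1/2-t_j)\le1/2$. ∎

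A *cusp* is a set
$$\{(s,\varepsilon)=((uv^r)^q,\,v^q):0<u,v<\rho\},\qquad q,r\in\mathbb N,\ \ 0<\rho<1,$$
and $(u,v)$ are its coordinates. Replacing $(q,r)$ by $(lq,r')$, with $r'\ge r$, amounts to the substitution
$$(u,v)\mapsto\big((uv^{r'-r})^l,\,v^l\big).\tag{3}$$
Hence any two cusps contain a third one. The next lemma is a simple form of subanalytic preparation.

**Lemma 2.** *Let $\Omega\subseteq(0,\infty)^2$ meet every cusp, and let $\varphi:\Omega\to\mathbb R^N$ be bounded and globally subanalytic. Then $\Omega$ contains a cusp on which $\varphi=\Phi(u,v)$, with $\Phi$ holomorphic near $(0,0)$.*

*Proof.* Let $\mathcal P$ be the class of functions which, on some cusp, either vanish or equal $u^iv^jU(u,v)$, where $i,j\in\mathbb Z$ and $U$ is a convergent real power series with $U(0,0)\ne0$. This form is preserved by (3). Each member of $\mathcal P$ has constant sign on some cusp. If it is bounded, then $i,j\ge0$, so it is a convergent power series.

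Conversely, every convergent power series $F\ne0$ belongs to $\mathcal P$. Indeed, write $F=u^i(v^jU_0(v)+uF_1(u,v))$ with $U_0(0)\ne0$. The substitution $u\mapsto uv^j$ turns $F$ into $u^iv^{ij+j}(U_0(v)+uF_1(uv^j,v))$.

Consequently $\mathcal P$ is closed under sums. It is clearly closed under products and reciprocals, and under roots after enlarging $q$. Now let $g$ be a restricted analytic function and $\varphi_1,\dots,\varphi_l\in\mathcal P$. The functions $1\pm\varphi_i$ have constant signs on a cusp. If some $|\varphi_i|>1$ there, then $g(\varphi_1,\dots,\varphi_l)=0$. Otherwise all $\varphi_i$ are convergent power series, and so is $g(\varphi_1,\dots,\varphi_l)$.

Thus all terms in $(s,\varepsilon)$ belong to $\mathcal P$, and every globally subanalytic set either contains a cusp or misses one. It follows that $\Omega$ contains a cusp and that, on a smaller cusp, each coordinate of $\varphi$ is a single term. Boundedness gives the conclusion. ∎

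For $e\in\mathbb N$ let $\mathcal N_e$ be the set of holomorphic functions $g:\mathbb D\to\mathbb C$ with $|g|\le e$ which satisfy $P(t,g(t))\equiv0$ for some polynomial $P\ne0$ of degree at most $e$ in each variable. Put $J_e=2e^2+1$ and $\tau_j=1/(j+3)$. The following inequality is of the kind studied in [20].

**Lemma 3.** *The set $\mathcal N_e$ is compact for locally uniform convergence, and there is a constant $C_e$ such that*
$$|g_1(0)-g_2(0)|\le C_e\max_{j\le J_e}|g_1(\tau_j)-g_2(\tau_j)|\qquad\forall g_1,g_2\in\mathcal N_e.$$

*Proof.* Compactness follows from Montel's theorem after normalizing the coefficients of the polynomials.

Let $P_1,P_2$ be polynomials for $g_1,g_2$. The resultant in $y$ of $P_1(t,y)$ and $P_2(t,y-z)$ is a nonzero polynomial in $(t,z)$, of degree at most $E=2e^2$ in each variable. It vanishes for $z=g_1(t)-g_2(t)$. So if the inequality fails, scaling yields holomorphic functions $h_\nu$ and polynomials $Q_\nu\to Q\ne0$, of degree at most $E$ in each variable, with
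$$Q_\nu(t,h_\nu(t))\equiv0,\qquad h_\nu(0)=1,\qquad h_\nu(\tau_j)\to0\quad(j\le E+1).$$

The leading coefficient of $Q$ with respect to $z$ has at most $E$ zeros, so it is nonzero at some $\tau_j$ with $j\le E+1$. Choose a connected compact set $K\subset\mathbb D$ that avoids these zeros and contains this $\tau_j$ and a circle $|t|=r>1/4$. There is $c>0$ such that $Q(t,z)\ne0$ for $t\in K$ and $|z|=c$, and the same holds for $Q_\nu$ when $\nu$ is large. Then $|h_\nu|\ne c$ on $K$. Connectedness gives $|h_\nu|<c$ on $K$, and hence on $|t|\le r$.

A subsequence converges on $|t|<r$ to a function $h$ with $h(0)=1$, $h(\tau_j)=0$ for $j\le E+1$, and $Q(t,h(t))\equiv0$. Write $Q=z^l\widetilde Q$ with $\widetilde Q(\cdot,0)\not\equiv0$. Then $\widetilde Q(t,h(t))\equiv0$, so $\widetilde Q(\cdot,0)$ has $E+1$ zeros, a contradiction. ∎

## 2 A penalty algorithm with alternating averages

**Problem 4.** Let $\mathcal H$ be a separable real Hilbert space, $A:\mathcal H\rightrightarrows\mathcal H$ maximally monotone and $X=\overline{\operatorname{dom}A}$. Let $B,D:\mathcal H\to\mathcal H$ be monotone and $\Lambda$-Lipschitz continuous, with $\Lambda\ge1$, and suppose that $M=\operatorname{zer}(B+N_X)\ne\emptyset$. Solve (1).

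If $X=\mathcal H$, then $M=\operatorname{zer}B$. If $A=N_X$, we obtain hierarchical variational inequalities. Section 4 treats the constraint set $\operatorname{zer}B$ for general $A$.

The resolvents of $A$ are exact. An *evaluation* at $x$ returns $\widehat Bx=Bx+\xi$ and $\widehat Dx=Dx+\zeta$. When $n$ evaluations are available, we assume that, conditionally on the past,
$$\mathbb E\|\xi\|^2\le\Lambda^2(1+\|x\|^2),\qquad\|\mathbb E\xi\|^2\le\frac{\Lambda^2}{n}(1+\|x\|^2),\tag{4}$$
and likewise for $\zeta$. The main case is that of unbiased errors. All our upper bounds are uniform over the errors satisfying (4).

**Algorithm 5.** The input consists of $n\ge2$ and $b,d\in\mathbb N$. Set $k=\lceil\log_2n\rceil$ and use (2).

For $j=1,\dots,k$, set $\beta=t_j^{-b}$, $\varepsilon=t_j^d$ and $K=\lfloor n/(2j^2)\rfloor$. Starting from $x_1=0$, compute for $i=1,\dots,K$
$$x_{i+1}=J_{\lambda_iA}\Big(x_i-\lambda_i\big(\widehat Dx_i+\beta\widehat Bx_i+\varepsilon x_i\big)\Big),\qquad\lambda_i=\frac{2}{\varepsilon\,(i+\lceil\sqrt K\rceil)},\tag{5}$$
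and put $y_j=x_{K+1}$. Return
$$z_n=\sum_{j=1}^kw_jy_j=2y_1-2y_2+2y_3-\dots\pm y_k.$$

The algorithm makes fewer than $n$ evaluations and does not use $\Lambda$. Its steps are small enough that the second forward step of [4] is not needed.

Denote by $x(\beta,\varepsilon)$ the unique zero of $A+D+\beta B+\varepsilon\operatorname{Id}$. The next estimate is a standard stochastic approximation argument.

**Lemma 6.** *Let $0<\varepsilon\le1\le\beta$, $\kappa=\beta/\varepsilon$ and $R\ge\max\{1,\|x(\beta,\varepsilon)\|\}$. If $K\le n$ and $\sqrt K\ge264\Lambda^2\kappa^2$, then (5) satisfies*
$$\big(\mathbb E\|x_{K+1}-x(\beta,\varepsilon)\|^2\big)^{1/2}\le17\Lambda R\kappa/\sqrt K.$$

*Proof.* Put $u=x(\beta,\varepsilon)$, $F=D+\beta B+\varepsilon\operatorname{Id}$, $e_i=\|x_i-u\|^2$, $\mu_i=\varepsilon\lambda_i$ and $Q=\Lambda^2\kappa^2$. The operator $F$ is $\varepsilon$-strongly monotone and $3\Lambda\beta$-Lipschitz continuous.

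Let $\omega_i$ be the error in the evaluation of $Fx_i$, and let $\mathbb E_i$ denote conditional expectation given the past. Since $1+\|x_i\|^2\le3(R^2+e_i)$, condition (4) gives
$$\mathbb E_i\|\omega_i\|^2\le12\Lambda^2\beta^2(R^2+e_i),\qquad\|\mathbb E_i\omega_i\|^2\le12\Lambda^2\beta^2(R^2+e_i)/n.$$
We have $u=J_{\lambda_iA}(u-\lambda_iFu)$, and the resolvent is nonexpansive. Therefore
$$\begin{aligned}\mathbb E_ie_{i+1}&\le(1-2\mu_i)e_i+2\lambda_i\sqrt{e_i}\,\|\mathbb E_i\omega_i\|+42Q\mu_i^2(R^2+e_i)\\&\le(1-\tfrac32\mu_i)e_i+Q\Big(\frac{24\mu_i}{n}+42\mu_i^2\Big)(R^2+e_i).\end{aligned}$$
Since $1/n\le\mu_i$ and $66Q\mu_i\le1/2$, the last expression is at most $(1-\mu_i)e_i+66QR^2\mu_i^2$.

With $l=i+\lceil\sqrt K\rceil$ this yields
$$l(l-1)\,\mathbb Ee_{i+1}\le(l-1)(l-2)\,\mathbb Ee_i+264QR^2.$$
Summing over $i$ and using $e_1\le R^2$, we get $K^2\,\mathbb Ee_{K+1}\le2KR^2+264KQR^2\le266KQR^2$. ∎

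We work under the following hypothesis.

$(H)$ One of the two conditions below holds, and $S:=\operatorname{zer}T\ne\emptyset$:

(i) $A+N_M$ is maximally monotone, and $T:=A+D+N_M$;

(ii) $A=\partial f$ with $f$ proper, convex and lower semicontinuous, $\operatorname{dom}f\cap M\ne\emptyset$, and $T:=\partial(f+\iota_M)+D$.

In both cases $T$ is maximally monotone, and the two definitions agree when both apply. In case (ii), (1) is understood as $0\in Tx$. Our first theorem also uses a condition on the penalty path.

$(H_{path})$ For some $b,d\in\mathbb N$ and $R\ge1$ there is a holomorphic map $\gamma:\mathbb D\to\mathcal H_{\mathbb C}$ with $\|\gamma\|\le R$, $\gamma(0)\in S$ and $\gamma(t)=x(t^{-b},t^d)$ for $0<t<1/2$.

**Theorem 7.** *Assume $(H)$ and $(H_{path})$, and put $a=b+d$. If $\sqrt n\ge528\Lambda^2(6k^2)^{2a}$, which holds for all large $n$, then Algorithm 5 satisfies*
$$\big(\mathbb E\|z_n-\gamma(0)\|^2\big)^{1/2}\le83\Lambda R\,\frac{(6k^2)^a}{\sqrt n}=O\big(n^{-1/2}(\log n)^{2a}\big).$$

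*Proof.* At the $j$-th node we have $\kappa=t_j^{-a}\le(6k^2)^aj^{-2a}$ and $\sqrt K\ge\sqrt n/(2j)$. Hence Lemma 6 applies. By Lemma 1 and Minkowski's inequality, the left-hand side is at most
$$2^{-k}R+\sum_{j=1}^k2\cdot17\Lambda R\,(6k^2)^aj^{-2a}\,\frac{2j}{\sqrt n}.$$
It remains to use $2^{-k}\le1/n$, $a\ge2$ and $68\sum_jj^{-3}<82$. ∎

We now show that $(H_{path})$ is automatic for tame data. Let $x^*$ be the element of minimal norm of $S$, and let $x_\infty(\varepsilon)$ be the zero of $T+\varepsilon\operatorname{Id}$. It is classical that $x_\infty(\varepsilon)\to x^*$ as $\varepsilon\downarrow0$ [3, Theorem 23.44].

**Lemma 8.** *Under $(H)$, for every $\varepsilon>0$ we have $x(\beta,\varepsilon)\to x_\infty(\varepsilon)$ as $\beta\to\infty$.*

*Proof.* Write $x=x(\beta,\varepsilon)\in X$ and $u=x_\infty(\varepsilon)\in M$. Then $\langle Bx,x-u\rangle\ge\langle Bu,x-u\rangle\ge0$.

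In case (i), choose $p\in N_M(u)$ with $-Du-\varepsilon u-p\in Au$, and put $\phi(y)=\langle p,y-u\rangle$. In case (ii), put
$$\phi(y)=f(u)-f(y)-\langle Du+\varepsilon u,y-u\rangle.$$
In both cases $\phi$ is weakly upper semicontinuous, has a continuous affine majorant, and is nonpositive on $M$. Monotonicity in case (i), and the subgradient inequality at $x$ in case (ii), give
$$\varepsilon\|x-u\|^2\le\phi(x).\tag{6}$$
In particular, $x$ is bounded uniformly in $\beta$.

For $(y,w)\in\operatorname{Gr}A$, monotonicity also gives
$$\beta\langle By,x-y\rangle\le\beta\langle Bx,x-y\rangle\le\langle w+Dy+\varepsilon y,\,y-x\rangle.$$
So every weak cluster point $\bar x\in X$ satisfies $\langle By,\bar x-y\rangle\le0$ for all $y\in\operatorname{dom}A$, and by continuity for all $y$ in the convex set $X$. Minty's lemma yields $\bar x\in M$. Hence $\limsup_{\beta\to\infty}\phi(x)\le0$, and (6) completes the proof. ∎

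The tameness assumption is the following.

$(H_{tame})$ $\mathcal H=\mathbb R^N$, the graph of $A$ is globally subanalytic, and the restrictions of $B$ and $D$ to every closed ball are globally subanalytic.

Put $b_m=m\cdot m!$, $d_m=m!$ and $a_m=b_m+d_m=(m+1)!$.

**Lemma 9.** *Under $(H)$ and $(H_{tame})$ there is $m_0$ such that, for every $m\ge m_0$, $(H_{path})$ holds with $(b,d)=(b_m,d_m)$, $R=\|x^*\|+1$ and $\gamma(0)=x^*$.*

*Proof.* Let $\Omega=\{(s,\varepsilon)\in(0,1)^2:\|x(1/s,\varepsilon)-x^*\|\le1\}$. On $\Omega$ the map $(s,\varepsilon)\mapsto x(1/s,\varepsilon)$ is bounded and globally subanalytic. By Lemma 8 and $x_\infty(\varepsilon)\to x^*$, the set $\Omega$ meets every cusp.

Lemma 2 gives a cusp, with parameters $q,r,\rho$, on which $x(1/s,\varepsilon)=\Phi(u,v)$. Letting first $u\downarrow0$ and then $v\downarrow0$, we find $\Phi(0,0)=x^*$. After decreasing $\rho$, the map $\Phi$ is holomorphic and satisfies $\|\Phi-x^*\|\le1$ for all complex $|u|,|v|<\rho$.

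For $m>\max\{q,r\}$, the curve $(s,\varepsilon)=(t^{b_m},t^{d_m})$ has the coordinates
$$u=t^{(m-r)m!/q},\qquad v=t^{m!/q}.$$
Both exponents are integers and tend to infinity with $m$. Thus, for large $m$, we have $|u|,|v|<\rho$ on $\mathbb D$, and we may take $\gamma(t)=\Phi(u(t),v(t))$. ∎

The number $m_0$ is unknown, so we choose $m$ from the data.

**Algorithm 10.** Given $n\ge2$, set $k=\lceil\log_2n\rceil$. Let $\bar m$ be the largest $m$ with $(6k^2)^{a_m}\le n^{1/10}$; if there is none, return $0$.

For $m=1,\dots,\bar m$, let $z^{(m)}$ be the output of Algorithm 5 with input $\lfloor2^{-m}n\rfloor,b_m,d_m$, and put
$$r_m=k\,2^m(6k^2)^{a_m}n^{-1/2}.$$
Return $z_n=z^{(m)}$ for the smallest $m$ such that $\|z^{(m)}-z^{(m')}\|\le2r_{m'}$ whenever $m<m'\le\bar m$.

**Theorem 11.** *Assume $(H)$ and $(H_{tame})$. There are constants $C,C'$, depending on the problem, such that for all large $n$ Algorithm 10 satisfies*
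$$\mathbb P\big(\|z_n-x^*\|>n^{-1/2}\log^Cn\big)\le C'/\log^2n.$$
*In particular, along $n=2,4,8,\dots$ we have $\|z_n-x^*\|=O(n^{-1/2}\log^Cn)$ almost surely.*

*Proof.* For $m\le\bar m$ we have $2^m\le n^{1/10}$, so $\lfloor2^{-m}n\rfloor\ge2^{-m-1}n\ge n^{9/10}/2$. Therefore, for large $n$, we have $\bar m\ge m_0$, and Theorem 7 applies to all $m\in[m_0,\bar m]$ with the same $R$. Chebyshev's inequality gives
$$\mathbb P\big(\|z^{(m)}-x^*\|>r_m\big)\le2\cdot83^2\Lambda^2R^2\,k^{-2}2^{-m}.$$
Outside an event of probability $O(k^{-2})$, we thus have $\|z^{(m)}-x^*\|\le r_m$ for all these $m$.

As $r_m$ increases with $m$, the index $m_0$ then passes the test. The selected index is at most $m_0$, whence
$$\|z_n-x^*\|\le\|z_n-z^{(m_0)}\|+r_{m_0}\le3r_{m_0}.$$
Any $C>2a_{m_0}+1$ will do. The last assertion follows from the Borel–Cantelli lemma. ∎

For semialgebraic data the logarithm can be removed by fitting an algebraic curve to the path. Fix an enumeration $\nu=1,2,\dots$ of the pairs $(m,e)\in\mathbb N^2$.

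**Algorithm 12.** Compute $\hat z$ by Algorithm 10 with $\lfloor n/2\rfloor$ evaluations.

For each index $\nu$, with pair $(m,e)$, such that $K=\lfloor2^{-\nu-1}n/J_e\rfloor\ge1$, proceed as follows. For $j=1,\dots,J_e$, run $K$ steps of (5) from $0$ with $(\beta,\varepsilon)=(\tau_j^{-b_m},\tau_j^{d_m})$, and call the result $y_j$. For $g\in(\mathcal N_e)^N$ put
$$\Delta_\nu(g)=\max_{j\le J_e}\|g(\tau_j)-y_j\|.$$
Accept $\nu$ if some such $g$ satisfies $\Delta_\nu(g)<n^{-1/4}$ and $\|g(0)-\hat z\|<n^{-1/4}$.

For the first accepted $\nu$, choose $\hat g$ with $\Delta_\nu(\hat g)<\inf\Delta_\nu+1/n$ and return $z_n=\operatorname{Re}\hat g(0)$. If no index is accepted, return $\hat z$.

The algorithm makes at most $n$ evaluations. Choosing $\hat g$ as the first suitable element of a fixed dense sequence makes $z_n$ measurable.

**Theorem 13.** *Assume $(H)$, and let $A,B,D$ be semialgebraic operators on $\mathbb R^N$. For every $\eta>0$ there is a constant $C$, depending on the problem and on $\eta$, such that for all large $n$ Algorithm 12 satisfies*
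$$\mathbb P\big(\|z_n-x^*\|>Cn^{-1/2}\big)\le\eta.$$

*Proof.* Call $\nu$ *exact* if some $g^*\in(\mathcal N_e)^N$ satisfies
$$g^*(0)=x^*,\qquad g^*(\tau_j)=x(\tau_j^{-b_m},\tau_j^{d_m})\quad(j\le J_e).$$
The map $\gamma$ given by Lemma 9 for $m=m_0$ is semialgebraic on $(0,1/2)$. Each of its coordinates therefore satisfies a nontrivial polynomial equation on an interval, and hence on $\mathbb D$. So $\gamma\in(\mathcal N_e)^N$ for large $e$, and exact indices exist. Let $\nu_0$ be the first one.

For the finitely many $\nu\le\nu_0$, Lemma 6 shows that each $y_j$ is within $O(n^{-1/2})$ of its target in the mean square sense. By Theorem 11, $\|\hat z-x^*\|<n^{-1/4}$ with probability tending to one. Thus $\nu_0$ is accepted with probability tending to one.

For $\nu<\nu_0$, the set
$$\big\{(g(0),g(\tau_1),\dots,g(\tau_{J_e})):g\in(\mathcal N_e)^N\big\}$$
is compact and does not contain the vector of true values. So $\nu$ is rejected with probability tending to one.

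When $\nu_0$ is selected, we have $\max_j\|\hat g(\tau_j)-g^*(\tau_j)\|\le2\Delta_{\nu_0}(g^*)+1/n$. Applying Lemma 3 to each coordinate gives
$$\|z_n-x^*\|\le\sqrt N\,C_e\big(2\Delta_{\nu_0}(g^*)+1/n\big).$$
Since $\mathbb E\Delta_{\nu_0}(g^*)^2=O(1/n)$, the result follows. ∎

**Remark 14.** (a) The theorems also cover deterministic errors. Suppose that $B$ and $D$ are replaced by arbitrary maps, not necessarily monotone or continuous, within uniform distance $\tau$ of them. Then (4) holds with $n=\lfloor\tau^{-2}\rfloor$, and all events have probability $0$ or $1$. As $\tau\downarrow0$, the error is $O(\tau\log^C(1/\tau))$ under the hypotheses of Theorem 11 and $O(\tau)$ under those of Theorem 13.

(b) Lemma 9 uses large exponents in order to cover all problems, but small ones may suffice. Let $\mathcal H=\mathbb R$, $A=D=0$, and let $Bx=(x-1)^3$ on $[0,2]$, extended by constants. For $(b,d)=(2,1)$ the path is $y(t)^3$, where $y^3+ty=1$ and $y(0)=1$. It is holomorphic for $|t|^3<27/4$. Algorithm 5 therefore has error $O(n^{-1/2}\log^6n)$, whereas the minimax rate under quartic growth is $n^{-1/6}$.

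## 3 Optimality of the rates

In this section a *method* is any measurable, adaptive and possibly randomized rule that knows $A$ and $D$, makes $n$ evaluations of $B$, and returns a point $z_n$. The errors are independent standard Gaussian vectors.

For two operators $B$ and $B'$, the chain rule for relative entropy and Pinsker's inequality [22, Chapter 2] bound the total variation distance between the corresponding laws of $z_n$ by
$$\tfrac12\sqrt n\,\sup_x\|Bx-B'x\|.\tag{7}$$
Suppose that $\sup_x\|Bx-B'x\|\le n^{-1/2}$ and that the two solutions are at distance at least $2\alpha$. Then, for at least one of the two problems, the error is at least $\alpha$ with probability at least $1/4$. We refer to this as the *two-point bound*.

Let $F_k$ be the Fejér polynomial, defined by $F_k(\sin^2\theta)=\big(\frac{\sin k\theta}{k\sin\theta}\big)^2$. It is a convex combination of the Chebyshev polynomials $T_l(1-2t)$, $0\le l<k$. Hence $F_k(0)=1$ and
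$$0\le F_k\le1,\quad tF_k\le k^{-2},\quad|F_k'|\le2k^2\ \text{ on }[0,1],\qquad|F_k(t)|\le(4|t|+3)^k\ \text{ on }\mathbb C.\tag{8}$$

**Theorem 15.** *Let $b,d\in\mathbb N$ and $a=b+d$. There is $c>0$ such that the following holds for all large $n$. For every method there is a semialgebraic instance of Problem 4 in $\mathbb R^2$, with $\Lambda=3$ and a unique solution $x^*$, which satisfies $(H)$ and $(H_{path})$ with these $b,d$ and $R=1$, and for which*
$$\mathbb P\big(\|z_n-x^*\|\ge c\,n^{-1/2}(\log n)^{2a}\big)\ge1/4.$$

*Proof.* Put
$$k=\Big\lfloor\frac{\log n}{4ab\log5}\Big\rfloor,\qquad\alpha=\frac{k^{2a}}{6b\sqrt n},\qquad\eta=n^{-1/4},\qquad p=\frac ab>1,$$
and $G=1-(1-F_k^a)^b$. By (8), $G(0)=1$, and on $[0,1]$ we have
$$0\le G\le1,\qquad t^aG\le bk^{-2a},\qquad|G'|\le b(2ak^2)^bt^{b-1}.$$
On $\mathbb D$ we have $|G|\le3^bn^{1/4}$.

Let $Y_\pm(s)=\pm\alpha G(s^{1/b})$ for $s\in[0,1/2]$. For large $n$, these functions are $\eta$-Lipschitz continuous and bounded by $\eta$.

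Denote by $\bar s$ and $\bar y$ the projections of $s$ and $y$ onto $[0,1/2]$ and $[-\eta,\eta]$, respectively. Set $A=0$, $D\equiv(-2,0)$ and
$$B_\pm(s,y)=\Big(s+\bar s-\bar s^{\,p+1},\ \ \bar s^{\,p}\bar y+\eta y-(2\bar s^{\,p}+\eta)Y_\pm(\bar s)\Big).$$
The first component has slope in $[1,2]$. The second has slope in $[\eta,1]$ with respect to $y$ and is $8\eta$-Lipschitz continuous in $s$. For two points with increments $\Delta s,\Delta y$, the monotonicity product is therefore at least
$$|\Delta s|^2-8\eta|\Delta s||\Delta y|+\eta|\Delta y|^2,$$
which is nonnegative once $\eta\le1/16$. So $B_\pm$ is monotone, and it is $3$-Lipschitz continuous. It is semialgebraic, and its only zero is $(0,\pm\alpha)$. In particular, $(H)$ holds.

Let $0<t<1/2$, $s=t^b$ and $y=Y_\pm(s)$. Then $B_\pm(s,y)=(2s-s^{p+1},-s^py)$ and $s^p=t^{b+d}$. It follows that $x=(s,y)$ satisfies $Dx+t^{-b}B_\pm x+t^dx=0$. The path is thus
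$$\gamma(t)=(t^b,\pm\alpha G(t)),$$
and its norm on $\mathbb D$ is at most $1$ for large $n$.

Finally, for large $n$,
$$\sup\|B_+-B_-\|\le2\alpha\,(2bk^{-2a}+\eta)\le6b\alpha k^{-2a}=n^{-1/2}.$$
The two solutions are at distance $2\alpha$, so the two-point bound applies. ∎

Theorems 7 and 15 identify the minimax root mean square error under $(H_{path})$, for fixed $b,d$, $R\ge1$ and $\Lambda\ge3$. Since the hard instances are semialgebraic, Theorem 13 cannot be made uniform over this class.

These instances depend on $n$. For subanalytic data, a logarithmic loss occurs even on a fixed problem.

**Theorem 16.** *Let $C>0$, and let a method be given for each $n$ in an infinite set $\mathcal I\subseteq\mathbb N$. There is an instance of Problem 4 on $\mathbb R$, with $A=0$, $D\equiv1$, globally subanalytic $B$ and a unique solution $x^*$, such that*
$$\mathbb P\big(|z_n-x^*|>n^{-1/2}\log^Cn\big)>1/5\qquad\text{for infinitely many }n\in\mathcal I.$$

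*Proof.* Choose an integer $q$ with $2(q-1)>C$. Consider the Banach space of bounded holomorphic functions on $|x|<2$ that are real on the real axis, and let $\mathcal U$ be its open ball of radius $1/4$ about $0$.

For $\phi\in\mathcal U$, Cauchy's estimate shows that $g_\phi(x)=\phi(x)-x$ has slope in $[-5/4,-3/4]$ on $[-1,1]$. It has a unique zero $\theta_\phi$ there, and $|\theta_\phi|<1/4$. With $\bar x$ the projection of $x$ onto $[-1,1]$, define
$$B_\phi x=-\big(\max\{g_\phi(\bar x),0\}\big)^q.$$
This operator is monotone, Lipschitz continuous and globally subanalytic. We have $M=[\theta_\phi,\infty)$, so the unique solution is $\theta_\phi$.

Put $\rho_n=n^{-1/2}\log^Cn$ and
$$\mathcal U_l=\big\{\phi\in\mathcal U:\mathbb P_\phi(|z_n-\theta_\phi|>\rho_n)\le1/5\ \text{ for all }n\in\mathcal I,\ n\ge l\big\}.$$
The point $\theta_\phi$ depends continuously on $\phi$. By (7), so does the law of $z_n$ in total variation. Hence $\mathcal U_l$ is closed in $\mathcal U$. By Baire's theorem, it suffices to show that each $\mathcal U_l$ has empty interior.

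Suppose that $\phi$ is an interior point, and write $\theta=\theta_\phi$. For large $n\in\mathcal I$ put
$$k=\Big\lfloor\frac{\log n}{4q\log8}\Big\rfloor,\qquad\alpha=\frac{k^{2(q-1)}}{q\,3^{q-1}\sqrt n},\qquad\psi(x)=\phi(x)+\alpha F_k\Big(\frac{\theta-x}2\Big)^q.$$
By (8), $\|\psi-\phi\|\le\alpha n^{1/4}\to0$, so $\psi\in\mathcal U_l$ for large $n$. Since $g_\psi(\theta)=\alpha$, we have $\theta_\psi-\theta\ge4\alpha/5$, which exceeds $4\rho_n$ for large $n$.

We may assume that $\alpha\le k^{-2}/2$. For $x\ge\theta$ we have $B_\phi x=0$ and $|B_\psi x|\le\alpha^q\le n^{-1/2}$. For $-1\le x\le\theta$, put $u=(\theta-x)/2\in[0,1]$. Then $0\le g_\phi(x)\le5u/2$, and (8) gives
$$|B_\psi x-B_\phi x|\le q\alpha F_k(u)^q\Big(\frac{5u}2+\alpha\Big)^{q-1}\le q\alpha\,(3k^{-2})^{q-1}=n^{-1/2}.$$
Both operators are constant for $x\le-1$. The two-point bound now contradicts $\phi,\psi\in\mathcal U_l$. ∎

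## 4 A primal-dual penalty algorithm

We turn to the structured problem of [4], whose constraint set is $\operatorname{zer}B$.

**Problem 17.** Let $I$ be a finite, possibly empty, index set, and let $\mathcal H$ and $\mathcal G_i$, $i\in I$, be Euclidean spaces. Let $A$ on $\mathcal H$ and $B_i$ on $\mathcal G_i$ be maximally monotone. Let $B,C$ on $\mathcal H$ and $D_i^{-1}$ on $\mathcal G_i$ be monotone and Lipschitz continuous, and let $L_i:\mathcal H\to\mathcal G_i$ be linear. With $Z=\operatorname{zer}B$, solve
$$0\in Ax+\sum_{i\in I}L_i^*(B_i\Box D_i)(L_ix)+Cx+N_Z(x).$$

The evaluations of $B$, $C$, $D_i^{-1}$, $L_i$ and $L_i^*$ may all carry errors as in (4). We use the product space of [4, 7] with one additional copy of $\mathcal H$. In Algorithms 10 and 12, the recursion (5) is replaced by
$$\begin{aligned}x^+&=J_{\lambda A}\Big[x-\lambda\Big(Cx+\sum_iL_i^*v_i+\beta(x-y)+\varepsilon x\Big)\Big],\\y^+&=y-\lambda\big(\beta(By+y-x)+\varepsilon y\big),\\v_i^+&=J_{\lambda B_i^{-1}}\big[v_i-\lambda(D_i^{-1}v_i-L_ix+\varepsilon v_i)\big],\qquad i\in I.\end{aligned}\tag{9}$$

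**Theorem 18.** *Suppose that $A+N_Z$ is maximally monotone and that Problem 17 has a solution. Assume that $A$ and the $B_i$ have globally subanalytic graphs, and that $B$, $C$ and the $D_i^{-1}$ are globally subanalytic on closed balls. Then the first component of the output of Algorithm 10 satisfies the estimates of Theorem 11, with $x^*$ a solution of Problem 17. If all operators are semialgebraic, the first component of the output of Algorithm 12 satisfies the estimate of Theorem 13.*

*Proof.* On $\mathcal H\times\mathcal H\times\prod_i\mathcal G_i$ define
$$\begin{aligned}\widetilde A(x,y,v)&=Ax\times\{0\}\times\prod_iB_i^{-1}v_i,\\\widetilde D(x,y,v)&=\Big(Cx+\sum_iL_i^*v_i,\ 0,\ (D_i^{-1}v_i-L_ix)_i\Big),\\\widetilde B(x,y,v)&=(x-y,\ By+y-x,\ 0).\end{aligned}$$
The first operator is maximally monotone, and the other two are monotone and Lipschitz continuous. Recursion (9) is (5) for these data, and (4) holds after enlarging $\Lambda$.

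Put $X=\overline{\operatorname{dom}A}$ and $V=\prod_i\overline{\operatorname{dom}B_i^{-1}}$. We claim that the lower-level solution set is
$$\widetilde M=\{(x,x):x\in Z\cap X\}\times V.$$
These points are zeros of $\widetilde B$, so they belong to $\widetilde M$. Conversely, let $(x,y,v)\in\widetilde M$ and choose $u\in Z\cap X$. Then $By=x-y$ and $\langle x-y,x-u\rangle\le0$. Therefore
$$0\le\langle By,y-u\rangle=\langle x-y,x-u\rangle-\|x-y\|^2\le-\|x-y\|^2,$$
which gives $x=y\in Z$.

Maximality implies $A+N_{Z\cap X}=A+N_Z$ and $B_i^{-1}+N_{\overline{\operatorname{dom}B_i^{-1}}}=B_i^{-1}$. So $\widetilde A+N_{\widetilde M}$ is the product of the operators $B_i^{-1}$ and the operator with graph
$$\{((x,x),(p,p')):p+p'\in(A+N_Z)x\}.$$
The latter is maximally monotone by Minty's theorem, since $2\operatorname{Id}+A+N_Z$ is surjective.

Finally, the zeros of $\widetilde A+\widetilde D+N_{\widetilde M}$ are the points $(x,x,v)$ with
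$$0\in Ax+Cx+\sum_iL_i^*v_i+N_Z(x),\qquad v_i\in(B_i\Box D_i)(L_ix)\quad(i\in I).$$
Thus $(H)$ and $(H_{tame})$ hold, and Theorems 11 and 13 apply. ∎

## 5 Convex minimization problems

For minimization problems, case (ii) of $(H)$ lets us dispense with qualification conditions.

**Problem 19.** On Euclidean spaces, let $f$, $g_i$ and $l_i$, $i\in I$, be proper, convex and lower semicontinuous, with each $l_i$ strongly convex. Let $h$ and $\Psi$ be convex with Lipschitz continuous gradients, and let the $L_i$ be linear. Solve
$$\min_{x\in\operatorname{argmin}\Psi}\Big\{f(x)+\sum_{i\in I}(g_i\Box l_i)(L_ix)+h(x)\Big\}.$$

Here $\nabla h$ and $\nabla\Psi$ are evaluated with errors as in (4). The maps $L_i$ and the proximal operators of $f$, $g_i$ and $l_i$ are exact. Put
$$\widetilde f(x,w,w')=f(x)+\sum_i\big(g_i(w_i)+l_i(w_i')\big),$$
$$\widetilde\Psi(x,w,w')=\Psi(x)+\frac12\sum_i\|L_ix-w_i-w_i'\|^2.$$
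We apply Algorithms 10 and 12 with $A=\partial\widetilde f$, $B=\nabla\widetilde\Psi$ and $D=(\nabla h,0,0)$. The resolvent of $A$ splits into the individual proximal operators.

**Theorem 20.** *Suppose that Problem 19 has an optimal solution with finite value. Assume that $f$, $g_i$ and $l_i$ are globally subanalytic, and that $\nabla h$ and $\nabla\Psi$ are globally subanalytic on closed balls. Then the first component of the output of Algorithm 10 satisfies the estimates of Theorem 11, with $x^*$ an optimal solution. If all functions are semialgebraic, the first component of the output of Algorithm 12 satisfies the estimate of Theorem 13.*

*Proof.* The infimal convolutions are attained, because the $l_i$ are strongly convex. Hence the optimal solutions are precisely the first components of the minimizers of $\widetilde f+h$ over $\operatorname{argmin}\widetilde\Psi$.

In particular, $\operatorname{dom}\widetilde f$ meets $\operatorname{argmin}\widetilde\Psi$. With $X=\overline{\operatorname{dom}\widetilde f}=\overline{\operatorname{dom}\partial\widetilde f}$, it follows that
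$$M=\operatorname{argmin}_X\widetilde\Psi=X\cap\operatorname{argmin}\widetilde\Psi.$$
The zeros of $\partial(\widetilde f+\iota_M)+D$ are then exactly the minimizers just described, so $(H)$ holds in case (ii). Subdifferentials of globally subanalytic, respectively semialgebraic, convex functions belong to the same class. Theorems 11 and 13 therefore apply. ∎

**Remark 21.** Take $f=\Psi=0$ and $I=\emptyset$, and let $\nabla h$ be $\Lambda$-Lipschitz continuous. Then $h(z_n)-\min h\le\frac\Lambda2\|z_n-x^*\|^2$. Thus, for every smooth convex semialgebraic function with a minimizer, Algorithm 12 attains $h(z_n)-\min h=O(1/n)$ in probability, the rate known for strongly convex functions. For real analytic $h$, Algorithm 10 attains this rate up to a problem-dependent power of $\log n$.
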